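# A NEWTON STRATEGY WITH POLYLOGARITHMIC STEP COUNT FOR TOTAL VARIATION RESTORATION OF LIPSCHITZ IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonsmooth total variation denoising problem on the unit square is studied in function space. For every Lipschitz continuous image we prove that a primal-dual Newton method reaches accuracy $\delta$ in a number of steps that is polynomial in $\log(1/\delta)$. Each step is one linear elliptic boundary value problem. The bound is quadratic, up to logarithms, in the ratio of the Lipschitz constant to the regularization weight. Neither strict complementarity nor regularity of the active set is assumed. The same step count holds for quadratic finite elements with exact integration on all sufficiently fine quasi-uniform meshes.

**Résumé.** Nous étudions le débruitage par variation totale sur le carré unité, en dimension infinie. Pour toute image lipschitzienne, une méthode de Newton primale-duale atteint la précision $\delta$ en un nombre d'étapes polynomial en $\log(1/\delta)$. Chaque étape est un problème elliptique linéaire. Ni la complémentarité stricte ni la régularité de l'ensemble actif ne sont supposées.

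## 1. Introduction

This paper addresses the question of how many linear elliptic problems have to be solved to restore an image by total variation minimization. We show that for Lipschitz images the number grows only like a power of the number of correct digits.

Let $z$ be an image on $\Omega=(0,1)^2$ and let $g>0$. The restored image $u^*$ of Rudin, Osher and Fatemi [16] is the solution to

$$\min\ J(u)=g\int_\Omega|\nabla u|+\frac12\int_\Omega|u-z|^2\,dx\quad\text{over }u\in BV(\Omega).\tag{1.1}$$

Ito and Kunisch [11] developed the multiplier theory for (1.1) with an additional term $\frac\mu2\int|\nabla u|^2$, and proposed a Newton type active set strategy. They identified two obstacles to its analysis. The gradient is not onto, so the multiplier is undetermined on the active set $\{\nabla u^*=0\}$. Moreover $|\nabla u^*|$ may approach zero at any rate. Their Newton method was therefore analyzed after discretization, and its local quadratic convergence was obtained under strict complementarity.

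Later Newton methods [4, 9, 10] treat regularized versions of (1.1), with local convergence theory at fixed regularization parameters. Local superlinear convergence of the recent method in [1] is proved for a regularized and discretized problem. For a discretization with $n$ unknowns, interior point methods need about $\sqrt n\log(n/\delta)$ steps [7, 14], and the method in [5] solves about $n^{1/3}\mathrm{poly}(1/\delta)$ linear systems. Accelerated first order methods have the mesh independent but algebraic rate $O(k^{-2})$ [2, 3]. Fast convergence of barrier methods in function space is known for control constraints under strict complementarity [21], and for analytic problems under regularity hypotheses on the central path [15]. Such hypotheses are not available for (1.1).

We prove the following. *If $z$ is Lipschitz continuous with $|\nabla z|\le gL$, $L\ge1$, and $0<\delta\le1$, then an explicit Newton iteration started at zero produces $u$ with*

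$$\tfrac12|u-u^*|_{L^2}^2\le J(u)-J(u^*)\le g^2\delta\quad\text{in at most}\quad L^2\big(2+\log(L/\delta)\big)^{C}\ \text{steps},$$

*where $C$ is an absolute constant.* To our knowledge this is the first convergence bound for (1.1) in function space that is better than algebraic without a nondegeneracy assumption. Both obstacles named in [11] are allowed to occur.

The result concerns $\mu=0$, and the method follows a central path instead of updating active sets. Bilinear interpolants of pixel images are admissible, but discontinuous $z$ are not. The linear problems are assumed to be solved exactly. The exponent $C$ given by the proof is large, and we make no claim about practical efficiency.

Section 2 describes the algorithm. It uses a rational barrier, as in [17, 18], but with an order $m$ that grows like $\log(1/\delta)$. Section 3 contains the two estimates on which the result rests. The first bounds the derivative of the multiplier, in an anisotropic norm, by a power of $m$. It is an analogue of the curvature estimates for minimal surfaces [8, 19] and uses the classical hodograph idea. The second is a maximum norm bound for the linearized system. As in the analysis of electrical routing [12], duality reduces it to an $L^1$ bound for the current of a dipole, which we obtain by slicing along the level lines of the image. Section 4 proves convergence and treats finite elements.

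## 2. Optimality system and Newton algorithm

### 2.1. Lagrange multiplier

The optimality system for (1.1) is

$$u-g\operatorname{div}\lambda=z,\qquad|\lambda|\le1,\qquad\lambda\cdot\nabla u=|\nabla u|,\tag{2.1}$$

with vanishing normal component of $\lambda$ on $\partial\Omega$. Suppose that $u,\lambda\in H^1$ satisfy the boundary condition and the first two relations. Then

$$\tfrac12|u-u^*|^2_{L^2}\le J(u)-J(u^*)\le g\int_\Omega(|\nabla u|-\lambda\cdot\nabla u)\,dx.\tag{2.2}$$

The first inequality is strong convexity. For the second, note that $J(v)\ge-g\int v\operatorname{div}\lambda+\frac12\int|v-z|^2$ for all $v\in BV(\Omega)$, and that the right side is minimal at $v=u$.

### 2.2. Barrier formulation

For an integer $m\ge6$ and $|\lambda|<1$ put

$$B(\lambda)=\frac{(1-|\lambda|^2)^{1-m}}{2m-2},\qquad\text{so that}\qquad B'(\lambda)=\frac{\lambda}{(1-|\lambda|^2)^m}.$$

We replace (2.1) by

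$$u-g\operatorname{div}\lambda=tz,\qquad\nabla u=gL\epsilon\,B'(\lambda),\tag{2.3}$$

and take one full Newton step for each value of $(\epsilon,t)$.

**Algorithm 1.**

Step 1: Choose $m$ and $\eta>0$. Define $\epsilon_k=e^{-k\eta}$ and $t_k=\min(1,k\eta)$. Set $\lambda^0=0$ and $k=1$.

Step 2: With $\lambda=\lambda^{k-1}$ put $M=(gL\epsilon_kB''(\lambda))^{-1}$ and $\hat\lambda=\lambda-B''(\lambda)^{-1}B'(\lambda)$. Find $u^k\in H^1(\Omega)$ such that

$$\int_\Omega\big(u^kv+g\,(M\nabla u^k+\hat\lambda)\cdot\nabla v\big)\,dx=t_k\int_\Omega zv\,dx\quad\text{for all }v\in H^1(\Omega).\tag{2.4}$$

Step 3: Set $\lambda^k=M\nabla u^k+\hat\lambda$, increase $k$ by one and return to Step 2.

**Theorem 2.1.** *There is an absolute constant $p$ with the following property. Let $z\in W^{1,\infty}(\Omega)$ satisfy $|\nabla z|\le gL$ with $L\ge1$, and let*

$$m\ge\max(6,\log L),\qquad0<\eta\le L^{-2}m^{-p}.$$

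*Then Algorithm 1 is well defined, with $\max|\lambda^k|<1$, for $k\le m^2/\eta$. For $1/\eta\le k\le m^2/\eta$,*

$$\tfrac12|u^k-u^*|^2_{L^2}\le J(u^k)-J(u^*)\le10\,g^2mL\,e^{-k\eta/m}.\tag{2.5}$$

**Corollary 2.2.** *Let $z$ be as in Theorem 2.1 and $0<\delta\le1$. Take $m=\lceil2\log(L/\delta)\rceil+10$ and $\eta=1/\lceil L^2m^p\rceil$. Then $J(u^K)-J(u^*)\le g^2\delta$ for $K=m^2/\eta\le2L^2m^{p+2}$.*

*Proof.* We have $10me^{-m/2}\le1$ and $Le^{-m/2}\le\delta$. ∎

### 2.3. Normalization

Extend $z$ by even reflections to a function of period 2 in each variable. By uniqueness in the linear problems, the periodic iterates inherit the reflection symmetries. Their restrictions to $\Omega$ are thus the iterates of Algorithm 1, and the normal component of $\lambda^k$ vanishes on $\partial\Omega$.

Next multiply $x$ by $\sqrt L$, and divide $u$ and $z$ by $g\sqrt L$. System (2.3) becomes

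$$u-\operatorname{div}\lambda=tz,\qquad\nabla u=\epsilon B'(\lambda)\qquad\text{on }\mathbb T=\mathbb R^2/(2\sqrt L\,\mathbb Z)^2,\tag{2.6}$$

where $|\nabla z|\le1$ and $|\mathbb T|=4L\le4e^m$. The right side of (2.2) becomes $\frac{g^2}4\int_{\mathbb T}(|\nabla u|-\lambda\cdot\nabla u)$. We use this normalization until the end of Section 4.1.

The letter $C$ denotes absolute constants. We write $X\lesssim Y$ for $X\le m^CY$, and $X\simeq Y$ if $X\lesssim Y\lesssim X$. Further, $\xi^\perp=(-\xi_2,\xi_1)$, $\xi\wedge\xi'=\xi^\perp\cdot\xi'$ and $\operatorname{curl}W=\partial_1W_2-\partial_2W_1$. To $|\lambda|<1$ we associate

$$R=|\lambda|^2,\quad s=1-R,\quad\kappa=1+\frac{2mR}s,\quad P=I-\frac{\lambda\otimes\lambda}{1+\sqrt s},\quad A=\big(I+(2m-1)\lambda\otimes\lambda\big)^{-1}.$$

In the directions $\lambda,\lambda^\perp$ the matrix $P$ has eigenvalues $\sqrt s,1$, and $A$ has eigenvalues $1/(s\kappa),1$. Note that $P^2=I-\lambda\otimes\lambda$ and $1\le s\kappa\le2m$.

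We write perturbations of $\lambda$ as $\tilde\lambda=\lambda+\sqrt sPd$, and call $d$ the *coordinate of $\tilde\lambda$ at $\lambda$*.

**Lemma 2.3.** *If $|d|\le1/4$, then*

$$\tilde s/s=\pi(\lambda,d):=(1-\lambda\cdot d)^2-|d|^2\in[\tfrac12,2].$$

*The matrix $\tilde P^{-1}P$ and its inverse are given by smooth functions of $(\lambda,\sqrt s,d)$ on $\{|\lambda|\le1\}\times[0,1]\times\{|d|\le1/4\}$ that do not depend on $m$.*

*Proof.* The first claim follows by expanding $|\tilde\lambda|^2$. Since $\tilde P^{-1}=I+\tilde\lambda\otimes\tilde\lambda/(\sqrt{\tilde s}+\tilde s)$ and $P\tilde\lambda=\sqrt s(\lambda+P^2d)$, we have

$$\tilde P^{-1}P=P+\frac{\tilde\lambda\otimes(\lambda+P^2d)}{\sqrt\pi\,(1+\sqrt s\sqrt\pi)}.$$

The determinant of this matrix is $\pi^{-1/2}$. ∎

## 3. Estimates on the central path

A *central pair* is a solution $(u,\lambda)\in W^{2,m}\times W^{1,m}$ of (2.6) with $\max|\lambda|<1$, for some $t\in[0,1]$ and $\epsilon\in[e^{-m^2},1]$. Their existence is shown in Section 4. In this section we fix a central pair and put

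$$f=\operatorname{div}\lambda=u-tz,\qquad\omega=\epsilon s^{-m},\qquad\text{so that }\nabla u=\omega\lambda.$$

### 3.1. Elementary bounds

**Lemma 3.1.** *We have $\lambda\in W^{2,m}$ and*

$$|\nabla u|\le1,\quad|\nabla f|\le2,\quad|f|\le4,\quad\epsilon\le\omega\le2m,\quad s\ge\tfrac12\epsilon^{1/m}\ge\tfrac12e^{-m}.\tag{3.1}$$

*For $c\in\mathbb R$ and $H\ge\epsilon$,*

$$\int_{\{|u-c|<H\}}\omega s\,dx\le40\,mLH\,(\epsilon/H)^{1/m}.\tag{3.2}$$

*Proof.* The function $u$ solves the uniformly elliptic equation $(\epsilon B''(\lambda))^{-1}:D^2u=u-tz$, whose coefficients are Hölder continuous. Schauder theory gives $u\in C^2$. Difference quotients and $L^m$ theory then give $u\in W^{3,m}$ [6].

Subtract the equations for $u(\cdot+h)$ and $u$, and test with $(u(\cdot+h)-u-|h|)_+$. Monotonicity of $B'$ yields $|\nabla u|\le1$, hence $|\nabla f|\le2$. The mean of $\operatorname{div}\lambda$ over a unit disc is at most 2 in modulus, so $|f|\le4$.

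If $R\le1/(2m)$ then $\omega\le2\epsilon$. Otherwise $\omega\le2m\omega R=2m\,\lambda\cdot\nabla u$. Thus $\omega\le2m$ and $s=(\epsilon/\omega)^{1/m}\ge\frac12\epsilon^{1/m}$.

Testing $\operatorname{div}\lambda=f$ with $u-c$ truncated at $\pm H$ gives $\int_{\{|u-c|<H\}}\lambda\cdot\nabla u\le16LH$. Hence the integral of $\omega$ over this set is at most $8L\epsilon+32mLH\le40mLH$. Since $\omega s=\epsilon^{1/m}\omega^{1-1/m}$, Hölder's inequality gives (3.2). ∎

### 3.2. Regularity of the multiplier

**Proposition 3.2.** *Define the matrix field $N$ by*

$$D\lambda=f\,\lambda^\perp\otimes\lambda^\perp+\sqrt s\,PNP^{-1}.\tag{3.3}$$

*Then $|N|_{L^m(\mathbb T)}\lesssim1$.*

*Proof. (a) Auxiliary functions.* Regard $s$ and $\kappa$ as functions of $R\in[0,1)$, with a prime denoting $d/dR$. Put $\ell=R\kappa'/\kappa$ and $n=\kappa-1-\ell$. Both lie in $[0,2mR/s]$. Define

$$Q=R(1+R+\kappa)e^{R/2},\qquad G'=\kappa Qe^{R/2},\quad G(0)=0,$$

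$$q=Q/\sqrt G,\qquad c_1=\sqrt G/R,\qquad c_2=\sqrt\kappa\,e^{R/2}.$$

The last three functions are smooth on $[0,1)$, with values $2,1,1$ at $R=0$. Differentiation gives

$$2Rc_1'+2c_1=q\sqrt\kappa\,c_2,\qquad2Rc_2'+(2+n)c_2=q\sqrt\kappa\,c_1.\tag{3.4}$$

We have $Q\simeq R/s$, $G'\simeq R/s^2$ and $G\simeq R^2/s$. Hence $q\simeq c_1\simeq c_2\simeq s^{-1/2}$. Next,

$$\Gamma:=\frac{(Q^2)'}{G'}=4+R+\frac{2R}s\Big(1-\frac1\kappa\Big)+(5+R)(1-R)\frac{R}{1+(2m-1)R}.$$

The third term has derivative $2(1-\kappa^{-2})s^{-2}\ge2(s^{-2}-1)$. The fraction in the last term is increasing and at most $1/(2m)$, so that term has derivative at least $-3/m\ge-1/2$. Thus $\Gamma'\ge\frac12s^{-2}$, and

$$(q^2)'=\frac{G'}{G^2}\int_0^R\Gamma'G\ \gtrsim\ \frac1{R^3}\int_0^R\frac{\rho^2\,d\rho}{(1-\rho)^3}\ \ge\ \frac1{3s^2}.$$

Also $4\le q^2\le\Gamma\le4+9R/s$. We obtain

$$q'\gtrsim s^{-3/2},\qquad0\le q-2\lesssim R/\sqrt s.\tag{3.5}$$

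For $R\le1/2$ the numbers $\kappa$, $q/2$, $c_2$ and $c_1=(1+R+\kappa)e^{R/2}/q$ differ from 1 by $\lesssim R$. Using (3.4) separately for $R\le1/2$ and $R\ge1/2$, we find $|c_i'|\lesssim s^{-3/2}$. Consequently $w(R,\phi)=c_1\cos\phi+ic_2\sin\phi$ satisfies

$$|w|\simeq|w_\phi|\simeq s^{-1/2},\qquad\big|w+i\sqrt\kappa(1+R)w_\phi-sRw_R\big|\lesssim R/s.\tag{3.6}$$

*(b) A complex equation.* On $\{\lambda\ne0\}$ write $\lambda=\varrho\nu$ with $\varrho=\sqrt R$, $\nu=(\cos\theta,\sin\theta)$ and $\tau=\nu^\perp$. Subscripts $\nu,\tau$ denote directional derivatives. The equations $\operatorname{div}\lambda=f$ and $\operatorname{curl}B'(\lambda)=0$ read

$$\varrho_\nu+\varrho\theta_\tau=f,\qquad\varrho\theta_\nu=\kappa\varrho_\tau.$$

With $a=\varrho_\tau$ and $b=\varrho_\nu-fs/2$ this means

$$\nabla\theta=Y+\frac{1+R}{2R}f\lambda^\perp,\qquad Y:=\frac{\kappa a\,\nu-b\,\tau}\varrho.\tag{3.7}$$

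Apply the identity $\partial_\nu\partial_\tau-\partial_\tau\partial_\nu=-\theta_\nu\partial_\nu-\theta_\tau\partial_\tau$ to $\varrho$ and to $\theta$. The result is

$$\varrho(a_\nu-b_\tau)=(1-\kappa)ab-fa-(m+1)Rfa+\tfrac12\varrho sf_\tau,$$

$$\varrho(b_\nu+\kappa a_\tau)=2b^2+(1+\kappa-2\ell)\kappa a^2-fb-Rfb+Rf^2+\tfrac12\varrho(1+R)f_\nu.$$

Put $Z=b+i\sqrt\kappa\,a$ and $\partial=\partial_\nu-i\sqrt\kappa\,\partial_\tau$. Then $\partial\varrho=\bar Z+fs/2$ and

$$\partial Z=(b_\nu+\kappa a_\tau)+i\sqrt\kappa(a_\nu-b_\tau)+i\sqrt\kappa\,a\,\ell\,\partial\varrho/\varrho.$$

Substituting the two identities and using (3.1) gives

$$\varrho\,\partial Z=2|Z|^2-inZ\operatorname{Im}Z-fZ+\varrho\,\mathcal E,\qquad|\mathcal E|\lesssim1+|Z|.\tag{3.8}$$

*(c) A pointwise inequality.* Where $Z\ne0$ define $\Theta>0$ and an angle $\phi$ by $Z=\Theta/w(R,\phi)$. Put $\Theta=0$ where $Z=0$. Then $\Theta\simeq|Z|/\sqrt s$.

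For a vector $\xi$ let $[\xi]=\xi\cdot\nu-i\sqrt\kappa\,\xi\cdot\tau$. Thus $[\nabla v]=\partial v$ and $[Y]=i\sqrt\kappa\bar Z/\varrho$. Since $w\operatorname{Im}Z=-\bar Zc_2\sin\phi$, equation (3.8) becomes

$$w_\phi\,\partial\phi-w\,\partial\log\Theta=-\frac{\bar Z}\varrho\big(2Rw_R+2w+inc_2\sin\phi\big)+\frac f\varrho(w-sRw_R)-\frac{w\mathcal E}Z.$$

By (3.4) the first parenthesis equals $-iq\sqrt\kappa\,w_\phi$, so the first term on the right is $q\,w_\phi[Y]$. Introduce

$$X=\nabla(\phi-2\theta)-(q-2)Y.$$

By (3.7), $[X]=\partial\phi-q[Y]+i\sqrt\kappa(1+R)f/\varrho$. Hence

$$w_\phi[X]-w\,\partial\log\Theta=\frac f\varrho\big(w+i\sqrt\kappa(1+R)w_\phi-sRw_R\big)-\frac{w\mathcal E}Z.$$

Where $\Theta\ge1$, the right side has modulus $\lesssim1/s$ by (3.6). Now $\sqrt\kappa\,\xi\wedge\xi'=-\operatorname{Im}(\overline{[\xi]}[\xi'])$ and $-\operatorname{Im}(w/w_\phi)=c_1c_2/|w_\phi|^2\gtrsim1$. Therefore

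$$\sqrt\kappa\ \nabla\log\Theta\wedge X\ge m^{-C}|\partial\log\Theta|^2-m^Cs^{-1/2}|\partial\log\Theta|,$$

and so

$$\nabla\log\Theta\wedge X\ge-m^Cs^{-1/2}\quad\text{where }\Theta\ge1.\tag{3.9}$$

From (3.7) we also get

$$\operatorname{curl}\big((q-2)Y\big)=-2q'\Big(|Z|^2+\frac{fsb}2\Big)-(q-2)\operatorname{div}\Big(\frac{1+R}{2R}f\lambda\Big).$$

The last divergence is bounded in modulus by $C(1+|Z|)/R$. By (3.5) there is thus a number $\Theta_0$ with $1\le\Theta_0\lesssim1$ such that

$$\operatorname{curl}\big((q-2)Y\big)\le-m^{-C}\Theta^2s^{-1/2}\quad\text{where }\Theta\ge\Theta_0.\tag{3.10}$$

*(d) The zeros of $\lambda$.* The matrix $N^0=D\lambda-f(\lambda^\perp\otimes\lambda^\perp+\frac s2I)$ belongs to $W^{1,m}(\mathbb T)$. In the frame $(\nu,\tau)$ its rows are $(b,a)$ and $(\kappa a,-b)$. It follows that $|N|\lesssim1+\Theta$, and that $(q-2)Y=\frac{q-2}R(N^0)^T\lambda^\perp\in W^{1,m}(\mathbb T)$.

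In Cartesian components, and with $c_\pm=\frac12(c_1^{-1}\pm c_2^{-1})$,

$$Z^0:=Ze^{2i\theta}=N^0_{11}+\tfrac i2(N^0_{12}+N^0_{21})-\tfrac i2(\sqrt\kappa-1)^2e^{2i\theta}\,\nu\cdot N^0\tau,$$

$$\Theta^{-1}e^{i(\phi-2\theta)}=c_+/Z^0+c_-e^{-4i\theta}/\overline{Z^0}.$$

A trigonometric polynomial in $\theta$, multiplied by a smooth function of $R$ that vanishes at 0, is locally Lipschitz in $\lambda$. Hence $Z^0\in W^{1,m}(\mathbb T)$, and $\Theta$ extends continuously to $\mathbb T$. On the open set $\{\Theta>0\}$, both $\Theta$ and the local branches of $\phi-2\theta$ are in $W^{1,m}_{\rm loc}$. In particular $\nabla(\phi-2\theta)$ is curl free there in the sense of distributions. Finally, $D\lambda=0$ almost everywhere on $\{\lambda=0\}$, so $N$ and $\Theta$ vanish almost everywhere on that set.

*(e) Integration.* Let $\Phi=(\Theta^m-\Theta_0^m)_+$. By (d),

$$\int_{\mathbb T}\nabla\Phi\wedge X=\int_{\mathbb T}\Phi\operatorname{curl}\big((q-2)Y\big).$$

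With (3.9) and (3.10) this gives, for some $K_0\lesssim1$,

$$\int_{\mathbb T}\Phi\,\Theta^2s^{-1/2}\le K_0\int_{\mathbb T}\Theta^ms^{-1/2}.$$

Put $\Theta_1=2\max(\Theta_0,\sqrt{K_0})$. Where $\Theta\ge\Theta_1$ we have $\Phi\Theta^2\ge2K_0\Theta^m$. Therefore

$$\int_{\mathbb T}\Theta^ms^{-1/2}\le2\Theta_1^m\int_{\mathbb T}s^{-1/2}\le C\Theta_1^me^{2m}.$$

Taking $m$-th roots completes the proof. ∎

For scalar, vector or matrix valued $F\in W^{1,m}(\mathbb T)$ define

$$\|F\|=\max|F|+|P\nabla F|_{L^m(\mathbb T)},$$

where $P\nabla$ acts on each component. This norm is submultiplicative. By (3.3), $P\nabla s=-2sN^T\lambda$. Hence Proposition 3.2 gives

$$\|\lambda\|+\|\sqrt s\|+\|A\|+|P\nabla\log s|_{L^m}\lesssim1.\tag{3.11}$$

### 3.3. Adapted coordinates

Let $U_\rho$ be the disc of radius $\rho$ about the origin, and $U=U_1$. A subscript 0 now denotes the value at a given point $x_0\in\mathbb T$. Functions on $\mathbb T$ are identified with their compositions with the map $\Psi$ below.

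**Lemma 3.3.** *There is an absolute constant $C_0$ such that for $0<r\le m^{-C_0}$ and $x_0\in\mathbb T$ there is an injective $C^{1,1}$ map $\Psi:\bar U\to\mathbb T$ with $\Psi(0)=x_0$ and the following properties. With $E=r\,(D\Psi)^{-1}P$ and $j=r^{-2}\sqrt{\kappa_0}\det D\Psi$:*

(i) *$j(0)=1$, $(EAE^T)(0)=I$ and $|E|+|E^{-1}|\lesssim1$;*

(ii) *the gradients of $j$, $E$, $\lambda$ and $\log s$ with respect to $y\in U$ have $L^m(U)$ norms $\lesssim\sqrt r$;*

(iii) *$\Psi(U_{1/2})$ contains the disc of radius $r/(4\sqrt{\kappa_0})$ about $x_0$.*

*Proof.* Write $\lambda_0=\varrho_0\nu_0$ with $|\nu_0|=1$. Solve

$$\gamma'=\mathbf n^\perp,\qquad\mathbf n'=f(\gamma)\,\mathbf n^\perp,\qquad\gamma(0)=x_0,\quad\mathbf n(0)=\nu_0,$$

and put $\Psi(y)=\gamma(ry_2)+r\kappa_0^{-1/2}y_1\mathbf n(ry_2)$. Let $O$ be the rotation with columns $\mathbf n(ry_2)$ and $\mathbf n^\perp(ry_2)$, and let $\bar f=f(\gamma(ry_2))$. Then

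$$D\Psi=rO\operatorname{diag}(\kappa_0^{-1/2},j),\qquad j=1+r\kappa_0^{-1/2}y_1\bar f.$$

As a function of $(r\kappa_0^{-1/2}y_1,ry_2)$, the map $\Psi$ has derivative within $8r$ of a fixed rotation. This gives injectivity and (iii).

Define $d$ by $\tilde\lambda:=O^T\lambda=(\varrho_0+s_0d_1,\sqrt{s_0}\,d_2)$. Thus $d$ is the coordinate of $\tilde\lambda$ at $(\varrho_0,0)$, and $d(0)=0$. Assume for the moment that $|d|\le1/4$ on $U$. By Lemma 2.3, the matrix $S=\operatorname{diag}(s_0^{-1/2},1)\,O^TPO$, its inverse and $\log(s/s_0)$ are smooth functions of $d$ with absolute bounds. Since

$$E=\operatorname{diag}(\sqrt{s_0\kappa_0},1/j)\,SO^T$$

and $S(0)=I$, we obtain (i). By (3.3),

$$O\,D_y\tilde\lambda=r\sqrt s\,PNE^{-1}+r\lambda^\perp\otimes\big(-f\kappa_0^{-1/2}\tilde\lambda_2,\ fj\tilde\lambda_1-\bar f\big).$$

The last vector has length at most $C\sqrt{s_0}$, because this bound holds for $\kappa_0^{-1/2}$, $|f-\bar f|$, $|j-1|$ and $|\tilde\lambda_1-1|$. Moreover $D_yd=s_0^{-1/2}SO^TP^{-1}O\,D_y\tilde\lambda$ and $P^{-1}\lambda^\perp=\lambda^\perp$. Hence

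$$|D_yd|\lesssim r(1+|N|).$$

A change of variables gives $|N|_{L^m(U)}\le(2\sqrt{\kappa_0}/r^2)^{1/m}|N|_{L^m(\mathbb T)}\lesssim r^{-1/3}$. Thus $|D_yd|_{L^m(U)}\lesssim\sqrt r$, which implies (ii). By Morrey's inequality it also implies $\max|d|\le1/8$, if $C_0$ is large.

Now $\max_{\bar U}|d|$ is continuous in $r$ and tends to zero with $r$. The assumption $|d|\le1/4$ therefore holds for all $r\le m^{-C_0}$. ∎

We need the usual interior estimate with control of its dependence on $m$.

**Lemma 3.4.** *There is an absolute constant $C_1$ with the following property. If $\mathcal A(0)=I$, $|\nabla\mathcal A|_{L^m(U)}\le1/(C_1m)$, $|\beta|\le1$ and $V\in W^{2,m}(U)$, then*

$$|\nabla V|_{L^\infty(U_{1/2})}+|D^2V|_{L^m(U_{1/2})}\lesssim K_1:=|V|_{L^2(U)}+|\operatorname{div}(\mathcal A\nabla V)-\beta V|_{L^m(U)}.$$

*Proof.* For compactly supported $v$, the Calderón–Zygmund inequality reads $|D^2v|_{L^m}\le Cm|\Delta v|_{L^m}$ [20]. Since $|\mathcal A-I|\le C/(C_1m)$, we may replace $\Delta v$ by $\mathcal A:D^2v$.

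Let $\Sigma(\rho)=|D^2V|_{L^m(U_\rho)}$ and $\frac12\le\rho<\rho'\le1$. Using a cutoff function we get

$$\Sigma(\rho)\le Cm\big(K_1+(\rho'-\rho)^{-2}|V|_{W^{1,\infty}(U_{\rho'})}\big).$$

Interpolation between $W^{2,4}$ and $L^2$ gives $|V|_{W^{1,\infty}(U_{\rho'})}\le\sigma\Sigma(\rho')+C\sigma^{-4}K_1$ for $0<\sigma\le1$. Hence

$$\Sigma(\rho)\le\tfrac12\Sigma(\rho')+Cm^5(\rho'-\rho)^{-10}K_1.$$

Iteration over the radii $1-\frac12(0.99)^i$ bounds $\Sigma(1/2)$, and interpolation bounds $\nabla V$. ∎

### 3.4. The linearized system

Put $\mathcal Dv=P\nabla v/(\omega\sqrt s)$, so that $\mathcal Du=\lambda$.

**Proposition 3.5.** *For every $F\in W^{1,m}(\mathbb T)^2$ the system*

$$v=\operatorname{div}(\sqrt s\,Pd),\qquad d=A\,\mathcal Dv+F\tag{3.12}$$

*has a unique solution $(v,d)\in W^{2,m}\times W^{1,m}$. The linear map $\Pi:F\mapsto d$ satisfies $\|\Pi F\|\lesssim L\|F\|$.*

*Proof.* Let $\langle\xi,\xi'\rangle=\omega^{-1}AP\xi\cdot P\xi'$, with associated norm $|\cdot|_*$. The weak form of (3.12) is

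$$\int_{\mathbb T}\big(\langle\nabla v,\nabla\zeta\rangle+v\zeta\big)=-\int_{\mathbb T}\sqrt s\,F\cdot P\nabla\zeta\quad\text{for all }\zeta\in H^1(\mathbb T).\tag{3.13}$$

Existence, uniqueness and $W^{2,m}$ regularity are standard, since the coefficients lie in $W^{1,m}$. Assume $\|F\|=1$. Then

$$|\sqrt s\,F\cdot P\nabla\zeta|\lesssim\sqrt{\omega s}\,|\nabla\zeta|_*,\qquad|\nabla u|_*^2\le\omega s.\tag{3.14}$$

Fix $x_0$ and put $H_0=\omega_0\sqrt{s_0}\ge\epsilon$. By (3.1), $(\epsilon/H_0)^{1/m}=s_0^{1-1/(2m)}\le2s_0$. This is the step that requires a barrier of high order. It turns (3.2) into

$$\int_{\{|u-u_0|<H\}}\omega s\lesssim Ls_0H\quad\text{for all }H\ge H_0.\tag{3.15}$$

In the coordinates of Lemma 3.3 we have $P\nabla_x=r^{-1}E^T\nabla_y$. Fix $r=m^{-C}$ so small that, for every $x_0$, the following hold on $U$:

- $j$, $s/s_0$ and $\omega/\omega_0$ lie in $[\frac12,2]$;
- $|u-u_0|<H_0$, which is possible because $|\nabla_yu|\lesssim r\omega\sqrt s$;
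- $\mathcal A=(\omega_0/\omega)\,jEAE^T$ and $\beta=r^2\omega_0j$ satisfy the assumptions of Lemma 3.4.

Then

$$\int_{\Psi(U)}|\nabla\zeta|_*^2\,dx=\frac1{\omega_0\sqrt{\kappa_0}}\int_U\mathcal A\nabla_y\zeta\cdot\nabla_y\zeta\,dy\simeq\frac{s_0}{H_0}\int_U|\nabla_y\zeta|^2\,dy.\tag{3.16}$$

*(a) The dipole potential is bounded.* Let $h\in L^2(U)$ have mean zero and norm one. Define $\psi\in H^1(\mathbb T)$ by

$$\int_{\mathbb T}\big(\langle\nabla\psi,\nabla\zeta\rangle+\psi\zeta\big)=\frac{s_0}{H_0}\int_Uh\zeta\,dy\quad\text{for all }\zeta\in H^1(\mathbb T).\tag{3.17}$$

The choice $\zeta=1$ gives $\int_{\mathbb T}\psi=0$. Hence $\int_{\mathbb T}\psi\zeta\ge0$ whenever $\zeta$ is a nondecreasing function of $\psi$. For $\zeta=(\psi-l)_+$, (3.16) and (3.17) therefore yield $|\nabla_y\zeta|^2_{L^2(U)}\lesssim|\zeta|_{L^2(U)}$.

Let $\alpha(l)=|\{y\in U:\psi>l\}|$, and let $l$ be at least a median of $\psi$ on $U$. The Sobolev–Poincaré inequality gives $|\zeta|_{L^2(U)}\le C\alpha(l)^{1/2}|\nabla_y\zeta|_{L^2(U)}$. Thus $|\zeta|_{L^2(U)}\lesssim\alpha(l)$, and

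$$\alpha(l')\lesssim\alpha(l)^2/(l'-l)^2\quad\text{for }l'>l.$$

By Stampacchia's iteration [13], $\psi$ exceeds its median on $U$ by at most $m^C$. The same argument applies to $-\psi$, so the oscillation of $\psi$ on $U$ is $\lesssim1$.

For $l=\operatorname{ess\,sup}_U\psi$ the right side of (3.17) vanishes, so $\psi\le l$ on all of $\mathbb T$. The analogous lower bound holds too. Since $\psi$ has mean zero, and by (3.17) with $\zeta=\psi$,

$$|\psi|\lesssim1\ \text{ on }\mathbb T,\qquad\int_{\mathbb T}|\nabla\psi|_*^2\lesssim s_0/H_0.\tag{3.18}$$

*(b) Slicing along the level lines of $u$.* Put $H_i=2^iH_0$, $T_0=\{|u-u_0|<H_1\}$, and $T_i=\{H_i\le|u-u_0|<H_{i+1}\}$ for $i\ge1$. At most $Cm^2$ of these sets are nonempty, because $H_0\ge e^{-m^2}$ and $|u-u_0|\le2\sqrt L$.

For $i\ge1$ let $\chi$ be a function of $|u-u_0|$ that equals one on $T_i$, vanishes unless $H_{i-1}<|u-u_0|<H_{i+2}$, and has slope at most $2/H_i$. It vanishes on $\Psi(U)$. Testing (3.17) with $\chi^2\psi$ and using (3.14), (3.15) and (3.18) gives

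$$\int_{T_i}|\nabla\psi|_*^2\le4\int_{\mathbb T}\psi^2|\nabla\chi|_*^2\lesssim Ls_0/H_i.$$

By (3.18) the final bound also holds for $i=0$. The Cauchy–Schwarz inequality and (3.15) now give

$$\int_{\mathbb T}\sqrt{\omega s}\,|\nabla\psi|_*\lesssim\sum_{T_i\neq\emptyset}(Ls_0H_i)^{1/2}(Ls_0/H_i)^{1/2}\lesssim Ls_0.$$

Take $\zeta=v$ in (3.17) and $\zeta=\psi$ in (3.13). We obtain $|\int_Uhv\,dy|\lesssim LH_0$. If $\bar v$ is the mean of $v$ over $U$, then $V=(v-\bar v)/H_0$ therefore satisfies $|V|_{L^2(U)}\lesssim L$.

*(c) Conclusion.* On $U$, equation (3.13) reads

$$-\operatorname{div}(\mathcal A\nabla V)+\beta V+\beta\bar v/H_0=\operatorname{div}\tilde F,\qquad\tilde F=rj\sqrt{s/s_0}\,EF.$$

Since $(\det D\Psi)^{1/m}\simeq1$, we have $|\tilde F|_{W^{1,m}(U)}\lesssim1$. Test with a fixed nonnegative bump function and move both derivatives of the first term off $V$. As $\beta$ varies by a factor of at most 4, this gives $|\beta\bar v/H_0|\lesssim L$.

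Lemma 3.4 now applies with $K_1\lesssim L$. Since $\mathcal Dv=H_0(r\omega\sqrt s)^{-1}E^T\nabla_yV$, it follows that

$$\max_{\Psi(U_{1/2})}|\mathcal Dv|+|P\nabla\mathcal Dv|_{L^m(\Psi(U_{1/2}))}\lesssim L.$$

By Lemma 3.3(iii) and (3.1), the torus is covered by $\lesssim e^{2m}$ such sets. Summing $m$-th powers gives $\|\mathcal Dv\|\lesssim L$, and the claim follows from (3.11). ∎

## 4. Convergence of the algorithm

### 4.1. The iteration in function space

By Lemma 2.3,

$$B(\lambda+\sqrt sPd)=s^{1-m}\hat B(\lambda,d),\qquad\hat B=\frac{\pi^{1-m}}{2m-2}.$$

Put $\Lambda(d)=\nabla_d\hat B(\lambda,d)$. Then

$$\frac{\epsilon}{\omega\sqrt s}\,PB'(\lambda+\sqrt sPd)=\Lambda(d),\qquad\Lambda(0)=\lambda,\qquad\Lambda'(0)=A^{-1}.\tag{4.1}$$

For $|\lambda|\le1$ and $|d|\le1/(4m)$ we have $\pi^{-m}\le2$, so all derivatives of $\hat B$ up to order four are $\lesssim1$. At a central pair, the chain rule and (3.11) give $\|\Lambda''(d)\|\lesssim1$ for $\|d\|\le1/(4m)$. Hence

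$$\|\Lambda'(d)-A^{-1}\|\lesssim\|d\|\quad\text{if }\|d\|\le1/(4m).\tag{4.2}$$

In the next two lemmas, $1\le k\le m^2/\eta$ and $\eta\le L^{-2}m^{-p}$ with $p$ sufficiently large. Norms and coordinates refer to the given central pair.

**Lemma 4.1.** *Let $(u,\lambda)$ be a central pair for $(\epsilon_{k-1},t_{k-1})$. Then there is a central pair for $(\epsilon_k,t_k)$ whose multiplier has a coordinate $d$ at $\lambda$ with $\|d\|\lesssim L\eta$.*

*Proof.* Let $z_1-\Delta z_1=(t_k-t_{k-1})z$ on $\mathbb T$, and put $d^1=s^{-1/2}P^{-1}\nabla z_1$. The fundamental solution of $1-\Delta$ belongs to $W^{1,1}(\mathbb R^2)$, so $|\nabla z_1|+|D^2z_1|\le C\eta$. Either $z_1=0$, or $(k-1)\eta<1$, in which case $\omega\ge1/e$ and $s\ge1/4$ by (3.1). In both cases (3.11) gives $\|d^1\|+\|\mathcal Dz_1\|\lesssim\eta$.

We seek the new pair as $(u+z_1+v,\ \lambda+\sqrt sPd)$. By (4.1) the conditions are

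$$v=\operatorname{div}\big(\sqrt sP(d-d^1)\big),\qquad\lambda+\mathcal Dz_1+\mathcal Dv=e^{-\eta}\Lambda(d).$$

They are equivalent to

$$d=d^1+\Pi F(d),\qquad F(d)=d-d^1-A\big(e^{-\eta}\Lambda(d)-\lambda-\mathcal Dz_1\big).$$

We have $\|F(0)\|\lesssim\eta$. By (4.2), in the ball of radius $1/(4m)$,

$$\|F(d)-F(\tilde d)\|\lesssim(\eta+\|d\|+\|\tilde d\|)\,\|d-\tilde d\|.$$

By Proposition 3.5 and $L^2\eta\le m^{-p}$, the map $d\mapsto d^1+\Pi F(d)$ is a contraction of a ball of radius $m^CL\eta\le1/(4m)$ into itself. Its fixed point gives the required pair, whose multiplier stays in the open unit disc by Lemma 2.3. ∎

**Lemma 4.2.** *There is an absolute constant $C_2$ with the following property. Let $(u,\lambda)$ be a central pair for $(\epsilon_k,t_k)$, and let $\lambda^{k-1}$ have coordinate $d$ at $\lambda$ with $\|d\|\le m^{-C_2}/L$. Then the coordinate $d^+$ of $\lambda^k$ at $\lambda$ satisfies*

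$$\|d^+\|\lesssim L\|d\|^2,\qquad\text{and}\qquad\|\mathcal D(u^k-u)\|\lesssim\|d\|.$$

*Proof.* The problem in Step 2 is uniformly elliptic with coefficients in $W^{1,m}$. Thus $v=u^k-u\in W^{2,m}$ and $d^+\in W^{1,m}$. By (4.1) the Newton equations are

$$v=\operatorname{div}(\sqrt sPd^+),\qquad\lambda+\mathcal Dv=\Lambda(d)+\Lambda'(d)(d^+-d).\tag{4.3}$$

Hence $d^+=\Pi F$ with

$$F=-A\big[(\Lambda'(d)-A^{-1})d^++\Lambda(d)-\Lambda(0)-\Lambda'(d)d\big].$$

Proposition 3.5 and (4.2) give $\|d^+\|\lesssim L\|d\|\,\|d^+\|+L\|d\|^2$. The first term is absorbed if $C_2$ is large. The bound for $\mathcal Dv$ then follows from (4.3). ∎

*Proof of Theorem 2.1.* We show by induction on $k\le m^2/\eta$ that there is a central pair for $(\epsilon_k,t_k)$ at whose multiplier $\lambda^k$ has a coordinate of norm at most $L\eta$. For $k=0$ the pair $(0,0)$ has this property.

Suppose the claim holds for $k-1$, with central multiplier $\lambda$ and coordinate $d$. Lemma 4.1 gives a central multiplier $\tilde\lambda$ for $(\epsilon_k,t_k)$ whose coordinate $\bar d$ at $\lambda$ satisfies $\|\bar d\|\lesssim L\eta$. The coordinate of $\lambda^{k-1}$ at $\tilde\lambda$ is

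$$\pi(\lambda,\bar d)^{-1/2}\,\tilde P^{-1}P\,(d-\bar d).$$

By Lemma 2.3 and (3.11), its norm at $\lambda$ is $\lesssim L\eta$. Lemma 2.3 also gives $|\tilde P\xi|\le C|P\xi|$ for all $\xi$, so the same bound holds for its norm at $\tilde\lambda$. By Lemma 4.2, the coordinate of $\lambda^k$ at $\tilde\lambda$ has norm at most $m^CL^3\eta^2$. This is at most $L\eta$ for large $p$, which completes the induction. In particular $\max|\lambda^k|<1$.

It remains to estimate the duality gap. Let $k\eta\ge1$, so that $u^k-\operatorname{div}\lambda^k=z$. Let $(u,\lambda)$ be the central pair for $(\epsilon_k,1)$ just constructed, and put $\xi=\mathcal D(u^k-u)$. By Lemma 4.2, $|\xi|\le1/5$ for large $p$. Since $\sqrt s(P^{-1}-P)=\lambda\otimes\lambda$,

$$\nabla u^k=\omega\sqrt s\,P^{-1}(\lambda+\xi)=\omega(1+\lambda\cdot\xi)\,\bar\lambda,\qquad\bar\lambda=\lambda+\sqrt s\,P\frac{\xi}{1+\lambda\cdot\xi}.$$

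Both $\bar\lambda$ and $\lambda^k$ have coordinates of length at most $1/4$ at $\lambda$. By Lemma 2.3,

$$|\nabla u^k|-\lambda^k\cdot\nabla u^k\le2\omega(1-\lambda^k\cdot\bar\lambda)=\omega\big((1-|\lambda^k|^2)+(1-|\bar\lambda|^2)+|\lambda^k-\bar\lambda|^2\big)\le5\omega s.$$

Finally $\int_{\mathbb T}\omega s=\epsilon_k^{1/m}\int_{\mathbb T}\omega^{1-1/m}\le8mL\,e^{-k\eta/m}$. Multiplying by $g^2/4$ and using (2.2) gives (2.5). ∎

**Remark 4.3.** If $z$ vanishes on $\partial\Omega$, Theorem 2.1 also holds for the Dirichlet condition used in [11]. One replaces $H^1(\Omega)$ by $H^1_0(\Omega)$ in (2.4), adds $g\int_{\partial\Omega}|u|$ to $J$, and uses odd reflections in Section 2.3. The one dimensional problem with natural boundary conditions is the special case of Theorem 2.1 in which $z$ depends on $x_1$ only.

### 4.2. Discretized problem

Let $V_h$ be the space of continuous piecewise quadratic functions on a quasi-uniform family of triangulations of $\Omega$ with mesh size $h$. Denote by $(u_h^k,\lambda_h^k)$ the iterates obtained when (2.4) is posed in $V_h$ with exact integration, and Step 3 is carried out pointwise.

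**Corollary 4.4.** *Let $z,\delta,m,\eta$ and $K$ be as in Corollary 2.2. There is $h_0>0$ such that for all $h\le h_0$ the first $K$ discrete iterates are well defined and*

$$J(u_h^K)-J(u^*)\le2g^2\delta.$$

*Proof.* Elliptic regularity on the torus gives, by induction, $u^k\in W^{3,m}$ and $\lambda^k\in W^{2,m}$. Suppose that $\lambda_h^{k-1}-\lambda^{k-1}$ is $O(h^2)$ in $L^2$ and $O(h)$ in $L^\infty$, as is trivially the case for $k=1$.

For small $h$ we then have $\sup|\lambda_h^{k-1}|<1$. The discrete coefficients $M$ and $\hat\lambda$ differ from the exact ones by the same orders, and $M$ is elliptic uniformly in $h$. Since $\nabla u^k$ is bounded and $u^k\in H^3$, the Galerkin error is $O(h^2)$ in $H^1$. Interpolation and the inverse inequality make it $O(h)$ in $W^{1,\infty}$. Step 3 now gives the induction hypothesis for $k$.

After $K$ steps, $J(u_h^K)\to J(u^K)$ as $h\to0$, and Corollary 2.2 applies. ∎

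The number $K$ does not depend on $h$. The threshold $h_0$ depends on the data and on $\delta$, and we do not estimate it. In particular, nothing is asserted about solving a finite difference model on a fixed pixel grid to arbitrary accuracy.
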